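# A nearly tight lower bound for multichain policy iteration on stochastic mean payoff games with bounded components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case of the policy iteration algorithm of Akian, Cochet-Terrasson, Detournay and Gaubert for multichain stochastic games with mean payoff and perfect information. Its convergence proof bounds the number of iterations by the number $N$ of strategies of the first player. We show that the exponent of this bound is optimal, even for games that split into pieces of constant size. For every $\varepsilon>0$, we construct games whose strongly connected components and action sets have size bounded in terms of $\varepsilon$, on which the algorithm performs at least $N^{1-\varepsilon}$ iterations. The algorithm is run in exact arithmetic from a suitable initial strategy, and strategies are evaluated by the Howard–Denardo–Fox algorithm, with a cold or a warm start. Components of nine states suffice for an exponential bound. Discounted policy iteration needs only linearly many iterations on the same games.

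The cause is the rule that reduces the earlier relative value only when no state improves its mean payoff. We show that every deterministic inner solver which respects closed subgames, and which needs this reduction to avoid cycling, leads to $N^{1/2-\varepsilon}$ iterations on games with bounded components. Finally, applying the reduction on the states whose mean payoff is unchanged replaces the product of the numbers of strategies of the components by their sum.

*2010 Mathematics Subject Classification:* 91A15; 90C40; 68Q25; 91A43.

## 1. Introduction

**Policy iteration for multichain games.** A finite zero-sum stochastic game with perfect information, played by MIN and MAX, is described by the operator
$$f_i(v)=\min_{a\in A_i}\max_{b\in B_i}\big(P_i^{ab}v+r_i^{ab}\big),\qquad i\in X,\ v\in\mathbb R^X,$$
where $P_i^{ab}$ is a stochastic row vector and $r_i^{ab}$ is a reward. Following [CG06], Akian, Cochet-Terrasson, Detournay and Gaubert [ACDG12] developed a policy iteration algorithm which solves the mean payoff problem without any irreducibility assumption.

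The algorithm evaluates a strategy of MIN by a mean payoff vector $\eta$ and a relative value $v$, and then improves the strategy in all states at once. The relative value is not unique, and a bad choice may produce a cycle. An iteration that leaves $\eta$ unchanged is called *degenerate*. At such an iteration, the new relative value is obtained by reducing the earlier one, using the spectral projector of [AG03]. At the other iterations it is supplied by an inner one player solver.

Theorem 7 of [ACDG12] shows that no strategy is selected twice. The number of iterations is therefore at most
$$N=\prod_{i\in X}|A_i|=\prod_C N_C,\qquad N_C:=\prod_{i\in C}|A_i|,$$
where $C$ runs over the strongly connected components of the game. Its authors describe this bound as coarse, and their experiments take about a dozen iterations on games with a million states. We ask how much the bound can be improved. For games with small components, one would expect the product over $C$ to become a sum, as it does for discounted games.

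**Earlier bounds.** Exponential lower bounds for policy iteration with simultaneous switches are due to Friedmann [Fri11] for deterministic games and to Fearnley [Fea10] for Markov decision processes. Zhong and Ye [ZY26] recently obtained such bounds for deterministic one player problems, including the mean payoff case. These constructions use large strongly connected components, and the bounds they give are small powers of $N$. A bound of order $N^{1/2}$ is known for a specially designed switching rule [Ash+20].

In the other direction, Mansour and Singh [MS99] gain on $N$ a factor of the order of the number of states, for discounted one player problems. Strongly polynomial bounds hold for a fixed discount factor [HMZ13], and for mean payoff games with bounded return times to one state [AG13]. A quasipolynomial algorithm for the threshold problem of stochastic mean payoff games has been announced in [OAI26]. Our results concern the algorithm of [ACDG12], and not the difficulty of the games.

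**Lower bounds for games with bounded components.** We construct games with bounded components and action sets on which the algorithm performs $N^{1-\varepsilon}$ iterations (Theorem 6 and Corollary 1). No adversarial choice of relative values is involved. They are computed by the Howard–Denardo–Fox algorithm, as proposed in [ACDG12], started either from a fixed strategy or from the last one it returned. To our knowledge, neither an exponent close to $1$ nor a superpolynomial bound with bounded components was known for this algorithm.

The mechanism is specific to the treatment of degenerate iterations. The degeneracy test involves all the states. An improvement anywhere thus causes the relative value to be overwritten everywhere, even in closed subgames that cannot reach the improved state. We use this to restart a clock, which schedules the moves of a counter.

Section 6 shows that the choice of inner solver is not the issue. Take any deterministic solver which is compatible with restriction to closed subgames, and whose only memory is a strategy of MAX. If policy iteration without the reduction cycles with this solver on a single game, then policy iteration with the reduction takes $N^{1/2-\varepsilon}$ iterations on games with bounded components (Theorem 9). Section 7 gives an elementary remedy: a local form of the reduction yields the bound $\sum_C(N_C-1)$ (Theorem 12).

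All our statements assume exact arithmetic. The lower bounds use exponentially small probabilities and rewards, and a specified initial strategy. We count the iterations of MIN, and we make no claim on the sharpness of the bound of [ACDG12] on the number of linear systems.

**Related constructions.** Several ingredients have precedents. Passing a difference of alternating sign from one level of a counter to the next goes back to the single switch examples of Melekopoglou and Condon [MC94]. Delaying a switch by offering a more attractive one, and hiding an improvement behind a cycle that the opponent must leave, are ideas of Friedmann [Fri11]. Fearnley and Savani [FS16] simulate circuits by strategy improvement. An example of cycling with a hand-picked relative value is given in [ACDG12, §6]. Decomposition into components is a standard way to accelerate policy iteration, see [KM17].

The paper is organized as follows. Section 2 recalls the algorithm. Section 3 explains how to compute with relative values, and Section 4 builds the counter. Section 5 proves the main lower bound, Section 6 treats general solvers, and Section 7 gives the localized algorithm.

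## 2. Multichain games and policy iteration

The state set $X$ and the action sets are finite and ordered. The graph of a game has an arc $i\to j$ if $P^{ab}_{ij}>0$ for some $a,b$. A *component* is a strongly connected component of this graph. A set of states is *closed* if no arc leaves it, and it then defines a subgame. In the states that we construct, at most one player has a choice, and we speak of MIN states and MAX states. Unspecified rewards are zero. We write $v_i$ or $v(i)$ for a coordinate, $x_+=\max(x,0)$, and $[\,\cdot\,]$ for the indicator of a condition.

A *half-line* is a pair $w=(\eta,v)$ of vectors of $\mathbb R^X$. Using the lexicographic order of $\mathbb R^2$, set
$$Q_i^a(w)=\operatorname*{lexmax}_{b\in B_i}\big(P_i^{ab}\eta,\ P_i^{ab}v+r_i^{ab}\big).$$
The half-line is *invariant* for a strategy $\sigma\in\prod_iA_i$ if
$$Q_i^{\sigma(i)}(w)=(\eta_i,\eta_i+v_i)\qquad\text{for all }i\in X.\tag{1}$$
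Invariant half-lines exist [Koh80]. The vector $\eta$ depends only on $\sigma$, and is its *mean payoff* against a best reply of MAX. The vector $v$ is a *relative value*. The relative values of $\sigma$ are the fixed points of the order preserving map
$$\bar g_i(u)=\max\big\{P_i^{\sigma(i)b}u+r_i^{\sigma(i)b}\ :\ b\in B_i,\ P_i^{\sigma(i)b}\eta=\eta_i\big\}-\eta_i .$$

The *improvement* of $\sigma$ at $w$ selects in every state a lexicographic minimizer of $a\mapsto Q^a_i(w)$. It keeps $\sigma(i)$ if this action is a minimizer, and takes the first minimizer otherwise.

**Algorithm 1** ([ACDG12, Algorithms 1 and 2]).

1. Set $t=0$, and compute an invariant half-line $w^0=(\eta^0,v^0)$ for the initial strategy $\sigma_0$.
2. Let $\sigma_{t+1}$ be the improvement of $\sigma_t$ at $w^t$. If $\sigma_{t+1}=\sigma_t$, stop.
3. Compute an invariant half-line $(\eta^{t+1},v')$ for $\sigma_{t+1}$.
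4. If $\eta^{t+1}\neq\eta^t$, set $v^{t+1}=v'$. Otherwise iteration $t+1$ is *degenerate*, and $v^{t+1}=\bar g^\omega(v^t):=\lim_{p\to\infty}\bar g^p(v^t)$, where $\bar g$ is the map attached to $\sigma_{t+1}$.
5. Increment $t$ and go to Step 2.

The number of iterations is the final value of $t$. The *naive iteration* is the variant that always takes $v^{t+1}=v'$. We use three results of [ACDG12].

- **(F1)** Improving a strategy at one of its invariant half-lines does not increase any coordinate of the mean payoff (Lemmas 4 and 5 there).
- **(F2)** If $\bar g(u)\le u$, then $\bar g^p(u)$ decreases to a fixed point $\bar g^\omega(u)$ of $\bar g$ (Lemma 2). This applies to $u=v^t$ at a degenerate iteration.
- **(F3)** Algorithm 1 never selects a strategy twice, whichever half-lines are chosen in Steps 1 and 3 (Theorem 7).

Steps 1 and 3 are performed by a *solver*. This is a map which takes a game, a strategy $\sigma$ and a strategy $\delta\in\prod_iB_i$, and returns an invariant half-line for $\sigma$ together with a strategy $\delta'\in\prod_iB_i$. The strategy $\delta'$ is passed to the next call, and the first $\delta$ is part of the input. A solver is *local* if its output on any closed set $S$ is its output on the subgame $S$ with the restricted input.

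The *Howard–Denardo–Fox solver* [How60, DF68], stated as Algorithm 4 in [ACDG12], proceeds as follows. It solves $\eta=P\eta$ and $\eta+v=Pv+r$ for the Markov chain of the current pair of strategies, with $v=0$ at the first state of each final class. It then improves the strategy of MAX, by the rule above with maxima in place of minima, and repeats until nothing changes. With a *cold start*, every call begins with the first action of MAX in each state. With a *warm start*, the first call does so, and each later call begins with the strategy returned by the previous one. Both versions are local.

## 3. Computing with relative values

We build games by adding states, never creating an arc from an old state to a new one. Fix a run on the final game and a range of times $0\le t\le t^*$. In this section and the next, we use only that $w^t$ is invariant for $\sigma_t$ and that $\sigma_{t+1}$ is the improvement of $\sigma_t$ at $w^t$. The conclusions are therefore unaffected by states added later.

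A state is *null* if its mean payoff is $0$ under each of $\sigma_0,\dots,\sigma_{t^*+1}$. A *signal* is an expression
$$x=\lambda_0+\sum_{i\in I}\lambda_iv_i,\qquad \sum_{i\in I}\lambda_i=0,$$
where $I$ is a nonempty set of null states. Its value at $v^t$ is denoted by $x(t)$. Constants and linear combinations of signals are signals.

**Lemma 1.** *The following can be achieved by adding null states, each of which is a component by itself. Only (d) adds a state in which MIN has a choice.*

*(a) Given signals $x_1,\dots,x_p$ and a small enough $\kappa>0$, we obtain states $o_1,\dots,o_p$ with $v(o_\alpha)-v(o_\beta)=\kappa(x_\alpha-x_\beta)$ at all times.*

*(b) Given signals $x,y$, three new states provide a signal equal to $\max(x,y)$.*

*(c) If $(x_1,\dots,x_p)$ takes its values in a finite set $F$, any function of it is provided as a signal by a number of states depending only on $p$ and $|F|$.*

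*(d) If $x$ takes its values in $\{0,1\}$, six new states, including one MIN state with two actions, provide a signal $x^-$ with $x^-(t+1)=x(t)$. A suitable choice of $\sigma_0$ gives $x^-(0)=0$.*

*Proof.* (a) Write all the signals over a common set $I$, with coefficients $\lambda^\alpha_0$ and $\lambda^\alpha=(\lambda^\alpha_i)_{i\in I}$. Let $\mu$ be the uniform distribution on $I$. The state $o_\alpha$ has a single action, with reward $\kappa\lambda_0^\alpha$ and transition vector $\mu+\kappa\lambda^\alpha$. This vector is stochastic for small $\kappa$. By (1), the state is null and $v(o_\alpha)=\mu v+\kappa x_\alpha$.

(b) Apply (a) to $x,y$, and add a MAX state $u$ which moves to $o_1$ or to $o_2$. Then $\max(x,y)=y+(v(u)-v(o_2))/\kappa$. In particular, positive parts and absolute values of signals are available.

(c) Let $\rho>0$ be a lower bound for the $\ell^1$ distance between distinct points of $F$. A function $G$ agrees on $F$ with
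$$\hat G(x)=\sum_{y\in F}G(y)\big(1-\|x-y\|_1/\rho\big)_+,\tag{2}$$
which is obtained from (b).

(d) Apply (a) to $x$ and $1-x$, obtaining states $o_0,o_1$ with
$$v(o_0)-v(o_1)=\kappa(2x-1).\tag{3}$$
Add a MIN state $q$ whose action $a\in\{0,1\}$ moves to $o_a$. Then $\sigma_{t+1}(q)=x(t)$. Moreover $|v^t(q)-v^t(o_0)|=\kappa\,\sigma_t(q)$. Take $x^-=|v(q)-v(o_0)|/\kappa$ and $\sigma_0(q)=0$. ∎

## 4. A counter driven by relative values

Fix an even integer $k\ge2$, and put $h=k-1$. We build a counter with $n$ digits in base $k$. Its content is carried by mean payoffs, and its moves are commanded by signals $c_1,\dots,c_n$ with values in $\{0,1\}$.

For each $c_j$, add two *command states* $o_0,o_1$ satisfying (3) with $x=c_j$. Use the same $\kappa$ for all $j$, and put $\gamma=\kappa/9$. Add also two absorbing states $z_0$ and $z_1$, with rewards $0$ and $\gamma$.

### 4.1. One level

A *level* is built from a pair of command states $o_0,o_1$, two *input states* $p_0,p_1$, and a number $\Delta\in(0,\gamma]$. Put $\theta=\Delta/(3k)$. For
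$$\alpha=(s,a,\pi)\in\{0,1\}\times\{0,\dots,h\}\times\{0,1\},$$
let $\mu_\alpha$ be the distribution giving mass $1/3$ to $p_s$, mass $1/3$ to $o_\pi$, mass $(h-a)\theta/\gamma$ to $z_1$, and the remaining mass to $z_0$. Put
$$L_\alpha=\frac{\gamma}{2a+\pi+1}.$$

The level has a MIN state $m$, whose action $\alpha$ moves to a MAX state $u_\alpha$. We call $\pi$ the *sign* of $\alpha$. In $u_\alpha$, MAX may *return* to $m$ with reward $-L_\alpha$, or *exit* according to $\mu_\alpha$. In $u_{(s,0,\pi)}$, MAX has a second exit, with distribution $\mu_{(1-s,h,\pi)}$.

We shall only consider strategies whose mean payoff satisfies, for some $s\in\{0,1\}$,
$$\eta(o_0)=\eta(o_1)=0,\qquad 0\le\eta(p_s),\qquad \eta(p_{1-s})=\eta(p_s)+\Delta\le\gamma .\tag{4}$$
We call $s$ the *low index*. Relative to it, we assign *digits* to some of the actions: $(s,a,\pi)$ has digit $a$, and $(1-s,h,\pi)$ has digit $0$.

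Let $E(\alpha)\in[0,\gamma]$ be the largest value of $\mu\eta$ over the exits $\mu$ of $u_\alpha$. Since
$$\mu_{(s',a,\pi)}\,\eta=\eta(p_{s'})/3+(h-a)\theta\qquad\text{and}\qquad\Delta/3=k\theta,$$
the maximizing exit is unique. We call it the *best exit*. An action of digit $d$ has $E(\alpha)=E_d$, where
$$E_d=\eta(p_s)/3+\epsilon_d\,\theta,\qquad\epsilon_0=k,\qquad\epsilon_d=h-d\quad(1\le d\le h).$$
Thus $E_0>E_1>\dots>E_h$. The actions without a digit have $E(\alpha)>E_0$. The two actions of digit $0$ and sign $\pi$ have the same best exit, namely $\mu_{(1-s,h,\pi)}$.

**Lemma 2.** *Let $(\eta,v)$ be invariant for $\sigma$ and satisfy (4). Suppose that $\sigma(m)$ has digit $d$ and sign $\pi$.*

*(a) We have $\eta(m)=E_d$, and $\eta(u_\alpha)=\max(E(\alpha),E_d)$ for all $\alpha$.*

*(b) Suppose also that $v(o_{1-c})-v(o_c)=9\gamma$, where $c\in\{0,1\}$. Then the improvement of $\sigma$ selects in $m$ the action*

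- *$(s,d,c)$, if $\pi\ne c$;*
- *$(s,d+1,0)$, if $\pi=c$ and $d<h$;*
- *$\sigma(m)$, if $\pi=c$ and $d=h$.*

*Proof.* Put $\beta=\sigma(m)$, and let $V_\alpha$ be the mean of $v$ under the best exit of $u_\alpha$. Equation (1) reads
$$\eta(m)=\eta(u_\beta),\qquad \eta(m)+v(m)=v(u_\beta),$$
$$\big(\eta(u_\alpha),\ \eta(u_\alpha)+v(u_\alpha)\big)=\operatorname{lexmax}\big\{(\eta(m),\,v(m)-L_\alpha),\ (E(\alpha),V_\alpha)\big\}.$$
In particular $\eta(m)\ge E(\beta)\ge0$. If the return attained the maximum for $\alpha=\beta$, we would get $2\eta(m)=-L_\beta<0$. Hence the exit attains it, so that $\eta(m)=E_d$ and $V_\beta=\eta(m)+v(u_\beta)$. This proves (a).

We have $Q_m^\alpha=(\eta(u_\alpha),v(u_\alpha))$. By (a), the first coordinate is minimal exactly for the actions of digit at least $d$. For these actions, the equations above give
$$v(u_\alpha)-v(u_\beta)=\begin{cases}-L_\alpha-2E_d&\text{if the digit of }\alpha\text{ exceeds }d,\\ \max(-L_\alpha-2E_d,\ V_\alpha-V_\beta)&\text{if it equals }d.\end{cases}\tag{5}$$
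Note that $-3\gamma\le-L_\alpha-2E_d<0$. If $\alpha$ has digit $d$ and sign $\pi'$, then
$$V_\alpha-V_\beta=\big(v(o_{\pi'})-v(o_\pi)\big)/3 .$$

Suppose that $\pi\neq c$. The last quantity is $0$ for $\pi'=\pi$ and $-3\gamma$ for $\pi'=c$. So (5) is negative exactly for the actions of digit greater than $d$ and for those of digit $d$ and sign $c$. For all of these it equals $-L_\alpha-2E_d$. Among them, $(s,d,c)$ is the only one with the largest $L_\alpha$.

Suppose that $\pi=c$. Then (5) is nonnegative for the actions of digit $d$. If $d<h$, its unique minimizer is $(s,d+1,0)$. If $d=h$, the action $\beta$ is a minimizer, and it is kept. ∎

So a level keeps its digit as long as the command differs from its current sign. We next make the parity of the digit visible to another level.

**Lemma 3.** *One can add two output states $p_0',p_1'$, each with one action, such that under the hypotheses of Lemma 2(a) their mean payoffs lie in $[0,\gamma]$ and*
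$$\eta(p_0')-\eta(p_1')=(-1)^d\Delta',\qquad\Delta'=\theta/\Lambda .$$
*Here $\Lambda\ge1$ is an integer depending only on $k$.*

*Proof.* For $1\le a\le h$, put
$$U_a=\eta(u_{(0,a,0)})+\eta(u_{(1,a,0)})-\tfrac13\big(\eta(p_0)+\eta(p_1)\big)-2(h-a)\theta .$$
By Lemma 2(a), $U_a=\theta(\epsilon_d-\epsilon_a)_+$, whichever index is low. The function $d\mapsto(\epsilon_d-\epsilon_a)_+$ is nonzero exactly for $d<a$. These $h$ functions and the constant function therefore form a basis of the functions on $\{0,\dots,h\}$.

Hence $(-1)^d\theta$ is a linear combination of $\theta,U_1,\dots,U_h$, with rational coefficients depending only on $k$. Since $\theta=(\theta/\gamma)\,\eta(z_1)$ and $\theta\le\gamma$, we get
$$(-1)^d\theta=\sum_i\lambda_i\eta_i,\qquad\sum_i|\lambda_i|\le\Lambda,$$
where $i$ ranges over $p_0$, $p_1$, $z_1$ and the states $u_\alpha$. The coefficients do not depend on $d$ or $s$. Let $p_0'$ move to $i$ with probability $(\lambda_i)_+/\Lambda$, let $p_1'$ move to $i$ with probability $(-\lambda_i)_+/\Lambda$, and send the remaining mass to $z_0$. ∎

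### 4.2. Chaining the levels

We add levels $n,n-1,\dots,1$ in this order, level $j$ using the command states of $c_j$. Level $n$ has $p_0=z_1$, $p_1=z_0$ and $\Delta=\gamma$. For $j<n$, the inputs of level $j$ are the outputs of level $j+1$, and its parameter $\Delta$ is the number $\Delta'$ of that level. In each level, the states $m$ and $u_\alpha$ form a component with $4k+1$ states.

Consider a strategy under which the command states have mean payoff $0$. Level $n$ satisfies (4) with low index $1$. If level $j+1$ satisfies (4) and its action has digit $d_{j+1}$, then by Lemma 3 level $j$ satisfies (4) with low index $1-(d_{j+1}\bmod 2)$.

We call the strategy *regular* if each level in turn has a digit. It then has digits $d_j$, signs $\pi_j$, and *content* $\sum_jd_jk^{j-1}$. By Lemma 2(a), the digits determine all the mean payoffs in the counter. We let $\sigma_0$ select $(1,0,0)$ in every level. This strategy is regular, and all its digits and signs are $0$.

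If $\sigma_t$ is regular, we say that level $j$ *fires* at time $t$ when $d_j<h$ and $\pi_j=c_j(t)$.

**Lemma 4.** *Let $t\le t^*$. Suppose that $\sigma_t$ is regular with content less than $k^n-1$, and let $J$ be the least index with $d_J<h$. Then $\sigma_{t+1}\ne\sigma_t$, and the following hold.*

*(a) If no level fires, then $\sigma_{t+1}$ is regular with the same digits, and its signs are $c_j(t)$. The mean payoffs in the counter do not change.*

*(b) If only level $J$ fires, then $\sigma_{t+1}$ is regular and its content is larger by one. Its sign is $0$ in level $J$, and $c_j(t)$ in each level $j\neq J$. Moreover $\eta^{t+1}\ne\eta^t$.*

*Proof.* By Lemma 2(b), the action of level $J$ changes in any case. A level that does not fire gets the sign $c_j(t)$ and keeps its digit relative to its old low index. Descending induction on $j$ gives (a).

In case (b), the same induction shows that the levels $j>J$ keep their digits, and that level $J$ keeps its low index and the mean payoffs of its inputs. Its digit increases by one, so the mean payoff of its state $m$ strictly decreases.

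Let $j<J$, and suppose that the parity of $d_{j+1}$ has changed. Then the low index of level $j$ changes from $s$ to $1-s$. Its action is $(s,h,c_j(t))$, which now has digit $0$. Since $h$ is odd, the parity of $d_j$ changes too. By descending induction, all the digits below $J$ become $0$. ∎

## 5. The lower bound for the Howard–Denardo–Fox solver

### 5.1. An example which detects degenerate iterations

The *rotor* has an absorbing state $z$ with reward $0$, three MAX states $\ell_i$, and three MIN states $q_i$, where $i\in\mathbb Z/3\mathbb Z$. In $\ell_i$, the first action, *go*, moves to $q_i$. The second action, *stay*, loops. Both have reward $0$. The actions in $q_i$ are:

- *next*: reward $1$, move to $\ell_{i+1}$;
- *leak*: reward $-2$, move to $\ell_i$ or to $z$ with probability $1/2$ each;
- *back*: reward $-1$, move to $\ell_i$.

Let $\rho_j$ be the strategy selecting *next*, *back*, *leak* in $q_j,q_{j+1},q_{j+2}$ respectively.

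**Lemma 5.** *Let the rotor be a closed subset of a game. Run Algorithm 1 with the Howard–Denardo–Fox solver, with a cold or a warm start, from a strategy equal to $\rho_2$ on the rotor. Then the states of the rotor are null, and the signal*
$$e_0=\frac1{11}\Big(19+2\sum_i\big(v(q_i)-v(z)\big)\Big)$$
*equals $0$ at time $t$ if iteration $t$ is degenerate. It equals $1$ otherwise, including at $t=0$.*

*Proof.* Say that a half-line is in *position* $j$ if $\eta=0$ on the rotor, $v(z)=0$, and
$$\big(v(\ell_j),v(\ell_{j+1}),v(\ell_{j+2})\big)=(0,-4,1).$$
At such a half-line, the second coordinates of $Q$ are as follows.

| | next | leak | back |
|---|---|---|---|
| $q_j$ | $\mathbf{-3}$ | $-2$ | $-1$ |
| $q_{j+1}$ | $2$ | $-4$ | $\mathbf{-5}$ |
| $q_{j+2}$ | $1$ | $\mathbf{-3/2}$ | $0$ |

So the improvement of any strategy at this half-line is $\rho_j$ on the rotor.

*The solver.* Call the solver on $\rho_j$, starting from any strategy of MAX which selects *go* in $\ell_{j+2}$.

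- In $\ell_{j+2}$, the mean payoff is $0$ and the relative value is $-4$. The two actions tie, so *go* is kept throughout.
- In $\ell_{j+1}$, the action *go* closes a cycle of mean $-1/2$. If it is selected, *stay* is better by $1/2$ in the second coordinate, and replaces it. Once *stay* is selected, $\{\ell_{j+1}\}$ is a final class. Then $v(\ell_{j+1})=0$ and $v(q_{j+1})=-1$, so *stay* is kept.
- From then on $\eta(q_j)=0$ and $v(q_j)=1$. If $\ell_j$ selects *stay*, its relative value is $0$ and it switches to *go*. If it selects *go*, the two actions tie and *go* is kept.

The solver therefore returns a half-line in position $j+1$, with
$$\big(v(q_j),v(q_{j+1}),v(q_{j+2})\big)=(1,-1,-4).$$
The returned strategy selects *go* in $\ell_j$ and in $\ell_{j+2}$. It thus satisfies our starting condition both for $\rho_j$ and for $\rho_{j+1}$. A cold start satisfies the condition for every $j$.

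*The reduction.* Suppose that $w^t$ is in position $j$ and that iteration $t+1$ is degenerate. The iterates $\bar g^p(v^t)$ are nonincreasing by (F2). They are nondecreasing in $z$ and in each $\ell_i$, because of the loops with reward $0$. So $w^{t+1}$ is still in position $j$, and the values $v^{t+1}(q_i)$ are the bold entries of the table.

By induction, each $w^t$ is in some position. The position advances by one at a nondegenerate iteration and is unchanged at a degenerate one. In particular, a call on $\rho_j$ is followed by a call on $\rho_j$ or on $\rho_{j+1}$, so the starting condition always holds. The sum $\sum_iv^t(q_i)$ is $-19/2$ after a degenerate iteration and $-4$ otherwise. ∎

The proof also shows that, on the rotor alone, the naive iteration cycles through $\rho_0,\rho_1,\rho_2$ with either version of the solver.

### 5.2. The number of iterations

**Theorem 6.** *Let $k\ge2$ be even and $n\ge1$. There is a game $\Gamma_{k,n}$ with the following properties.*

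1. *It has $O(kn)$ states, and rational data of bit size polynomial in $k$ and $n$.*
2. *Its components have at most $4k+1$ states. In each state, MIN has at most $4k$ actions and MAX has at most $3$.*
3. *MIN has $N=\frac{27}{2}(16k)^n$ strategies.*
4. *From a suitable initial strategy, Algorithm 1 with the Howard–Denardo–Fox solver performs at least $k^n$ iterations, with a cold start as well as with a warm start.*

*Proof.* Start from the rotor, and let $t^*$ be the last time of the run. The *age* at time $t$ is $t-t'$, where $t'\le t$ is the last time with $e_0(t')=1$. Using Lemma 1(b) and (d), define
$$e_{i+1}=(e_i^--e_0)_+\qquad(0\le i\le 2n-2).$$
By induction, $e_i(t)=1$ if the age at time $t$ is $i$, and $e_i(t)=0$ otherwise. Attach the counter of Section 4, with the commands
$$c_j=e_{2j-1}+\sum_{i=0}^{n-1}e_{2i}.$$
All the states outside the counter are null. An iteration is therefore degenerate exactly when the mean payoffs in the counter do not change.

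Consider a time of age $0$ at which the strategy is regular, all signs are $0$, and the content is less than $k^n-1$. Time $0$ is such a time. Let $J$ be the least index with $d_J<h$. The levels $j<J$ cannot fire as long as their digits equal $h$.

At an age $i<2J-1$, every level $j\ge J$ receives the command $1-(i\bmod2)$. Induction on $i$ with Lemma 4(a) shows that these levels have sign $i\bmod 2$, that no level fires, and that the next iteration is degenerate. So the age $2J-1$ is reached, with the same digits and with $\pi_j=1$ for $j\ge J$.

At this age, $c_J=1$ and all the other commands are $0$. Only level $J$ fires. By Lemma 4(b), the next iteration is nondegenerate, increases the content by one, and resets all the signs to $0$. The age is then $0$ again. The content thus runs from $0$ to $k^n-1$, which takes at least $2(k^n-1)\ge k^n$ iterations.

MIN has $27$ strategies in the rotor, $2^{2n-1}$ in the delays of Lemma 1(d), and $(4k)^n$ in the counter. This proves 3. The number of states and assertion 2 are clear from the construction.

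It remains to bound the bit size. In each use of Lemma 1(a), take $1/\kappa$ to be the least admissible positive integer. The coefficients of all signals then lie in $\frac1{11}\mathbb Z$. Each of the $O(n)$ operations multiplies the largest coefficient by $O(n)$, so $\gamma$ and all the data outside the counter have polynomial size. The coefficients in Lemma 3 come from a triangular system of order $k$ with integer entries at most $k$, so they and $\Lambda$ have size polynomial in $k$. Finally, level $j$ has $\Delta=\gamma(3k\Lambda)^{j-n}$. ∎

**Corollary 1.** *For every $\varepsilon>0$, there are a constant $K$ and arbitrarily large games, with components and action sets of size at most $K$, on which Algorithm 1 with either version of the Howard–Denardo–Fox solver performs at least $N^{1-\varepsilon}$ iterations from a suitable initial strategy. With components of at most $9$ states, the number of iterations can be exponential in the number of states.*

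*Proof.* In Theorem 6, the ratio $\log(k^n)/\log N$ tends to $\log k/\log(16k)$ as $n\to\infty$. This limit exceeds $1-\varepsilon$ for large $k$. For the second assertion, take $k=2$. ∎

## 6. Arbitrary local solvers

We now show that any cycle of the naive iteration can serve as a clock. In this section the data of a game may be real numbers.

Fix a local solver, and suppose that the naive iteration does not terminate on some game $\Gamma_0$, from some initial pair of strategies. By (F1), its mean payoff is eventually constant. Restarting from a later pair, we may assume that it equals a fixed vector $\eta$ from the beginning.

We use $\Gamma_0$, with this initial pair, as a closed subset of a larger game. Let $t^*$ be the last time such that Algorithm 1, on the larger game, executes the iterations $1,\dots,t^*$ and none of them is degenerate. By locality, the restrictions to $\Gamma_0$ of $w^0,\dots,w^{t^*}$ and of $\sigma_0,\dots,\sigma_{t^*+1}$ are those of the naive iteration.

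**Lemma 7.** *Adding a fixed finite set of states to $\Gamma_0$ provides a signal $\xi$, with values in a fixed finite set $\Phi$, such that $\xi(t+1)\ne\xi(t)$ for $t<t^*$.*

*Proof.* The solver has finitely many inputs on $\Gamma_0$, so the relative values of the naive iteration take finitely many values. Two consecutive ones never differ by a constant vector. Indeed, $\sigma_{t+1}$ would then be its own improvement at $w^{t+1}$, and the iteration would stop. Choose coefficients $\lambda_i$ with sum zero such that $\sum_i\lambda_iv_i$ separates these relative values modulo constant vectors.

For each state $i$ of $\Gamma_0$, add an absorbing state $i''$ with reward $-\eta_i$, and a state $i'$ which moves to $i$ or to $i''$ with probability $1/2$ each. The state $i'$ is null, and $v(i')=(v_i+v(i''))/2$. By locality, $v^t(i'')$ does not depend on $t\le t^*$. Take $\xi=\sum_i\lambda_iv(i')$. ∎

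By Lemma 1(c), the indicators $I_\varphi=[\xi=\varphi]$, for $\varphi\in\Phi$, are available as signals. They allow us to simulate a finite automaton.

**Lemma 8.** *Let $Y$ be a finite set of nonnegative integers, let $G:Y\times\{0,1\}\to Y$, and let $x$ be a signal with values in $\{0,1\}$. Adding a number of null states that depends only on $|\Phi|$ and $|Y|$ provides a signal $y$ such that*
$$y(t+1)=G(y(t),x(t)).$$
*The value $y(0)\in Y$ can be prescribed through $\sigma_0$. MIN has a choice in only one of the new states, where it has $|\Phi||Y|$ actions.*

*Proof.* Let $\alpha$ range over $\Phi\times Y$ and one more index $*$. Apply Lemma 1(a) to the signals
$$Z_{(\varphi,a)}=(1-I_\varphi)\,a-I_\varphi,\qquad Z_*=0,$$
obtaining states $o_\alpha$ and a factor $\kappa$. Add states $p_\alpha$ which move to $o_\alpha$ or to $o'_\alpha$ with probability $1/2$ each, where $o'_\alpha$ is defined below. Add a MIN state $q$ whose action $(\varphi,a)$ moves to $p_{(\varphi,a)}$. With $\hat G$ as in (2), put
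$$y=\frac2\kappa\big(v(q)-v(p_*)\big),\qquad W_{(\varphi,a)}=-\big(I_\varphi-|a-\hat G(y,x)|\big)_+,\qquad W_*=0 .$$
Apply the constructions of Lemma 1(b) and (a) to the expressions $W_\alpha$, obtaining the states $o'_\alpha$ and a factor $\kappa'$.

This creates cycles among the new states. Each such cycle passes through some $p_\alpha$, which leads with probability $1/2$ to $o_\alpha$, and from there to old null states. Under any pair of strategies, the play therefore reaches old null states almost surely. So all the new states are null, and the identities in the proof of Lemma 1(a) and (b) hold. They give
$$v(p_\alpha)-v(p_*)=(\kappa Z_\alpha+\kappa'W_\alpha)/2 .$$

Suppose that $\sigma_t(q)=(\varphi,a)$ with $\varphi\neq\xi(t)$. For this action $Z=a$ and $W=0$, whatever the value of $y$. Hence $y(t)=a$. Now consider any action $(\varphi',a')$ at time $t$. If $\varphi'\ne\xi(t)$, it has $Z\ge0$ and $W=0$. If $\varphi'=\xi(t)$, it has $Z=-1$ and $W=-[a'=G(a,x(t))]$. It follows that
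$$\sigma_{t+1}(q)=\big(\xi(t),\,G(a,x(t))\big).$$
Since $\xi(t)\ne\xi(t+1)$, the argument applies again at time $t+1$. It starts from $\sigma_0(q)=(\varphi,y(0))$, with any $\varphi\ne\xi(0)$. ∎

**Theorem 9.** *Consider a local solver for which the naive iteration fails to terminate on some game. For every $\varepsilon>0$, there are a constant $K$ and arbitrarily large games, with components and action sets of size at most $K$, with the following property. From a suitable initial pair of strategies, Algorithm 1 with this solver begins with at least $N^{1/2-\varepsilon}$ nondegenerate iterations. Moreover, $N$ is exponential in the number of states.*

*Proof.* Fix an even $k$. For $j=1,\dots,n$ in turn, use Lemma 8 to add an automaton with states $(d,\pi)\in\{0,\dots,h\}\times\{0,1\}$, coded as integers, and with initial state $(0,0)$. Its input $x_j$ is $1$ if the automata $1,\dots,j-1$ all have $d=h$, and $0$ otherwise. Its transitions are
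$$G((d,\pi),0)=(d,1-\pi),\qquad G((d,\pi),1)=\begin{cases}(d+1,0)&\text{if }d<h,\\(0,\pi)&\text{if }d=h.\end{cases}$$
Put $c_j=\pi$ if $x_j=1$, and $c_j=1-\pi$ otherwise. Both $x_{j+1}$ and $c_j$ are functions of $x_j$ and of the state of automaton $j$, so Lemma 1(c) provides them with a bounded number of states. Attach the counter with these commands.

We claim that, for $0\le t\le k^n-1$, we have $t\le t^*$, the strategy $\sigma_t$ is regular with content $t$, and the state of automaton $j$ is $(d_j,\pi_j)$. This holds at $t=0$.

Suppose that it holds at some $t<k^n-1$, and let $J$ be the least index with $d_J<h$. Then $x_j(t)=1$ exactly for $j\le J$. Hence only level $J$ fires. By Lemma 4(b), iteration $t+1$ is executed and is nondegenerate, so $t+1\le t^*$. The new digits and signs given by that lemma are those given by $G$. This proves the claim.

For fixed $k$, the game has $O(n)$ states, and its components and action sets are bounded independently of $n$. If $N_0$ is the number of strategies of MIN in $\Gamma_0$, then $N=N_0(8k^2|\Phi|)^n$. For large $k$, and then large $n$, we get $k^n-1\ge N^{1/2-\varepsilon}$. ∎

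For solvers without memory, the exponent $1/2$ is optimal for runs of this kind.

**Proposition 10.** *Suppose that the solver is local and ignores $\delta$. If the first $T$ iterations of Algorithm 1 are nondegenerate, then $T\le(1+\max_CN_C)\sqrt N$.*

*Proof.* List the components so that each initial segment is closed. Let $S$ be the first such segment whose number $N_S$ of strategies is at least $\sqrt N$. Then $N_S\le\sqrt N\max_CN_C$, and we may assume $T\ge N_S$.

For $t<T$, the restriction of $\sigma_{t+1}$ to $S$ is a fixed function of the restriction of $\sigma_t$. These restrictions are therefore periodic from some time $t_0<N_S$ on. By (F1), $\eta^t$ is constant on $S$ for $t_0\le t\le T$.

The mean payoff outside $S$ is unchanged if each $i\in S$ is made absorbing with reward $\eta^t_i$. So, for these times, $\eta^t$ is determined by the restriction of $\sigma_t$ to $X\setminus S$. The vectors $\eta^t$ are pairwise distinct by (F1), whence $T-t_0<N/N_S\le\sqrt N$. ∎

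With a cold start, it is thus the degenerate iterations that allow the exponent to rise from $1/2$ to $1$ in Theorem 6.

## 7. A localized reduction

The lower bounds disappear if degeneracy is tested state by state.

**Algorithm 2.** Replace Step 4 of Algorithm 1 by the following step. Let $D=\{i:\eta_i^{t+1}=\eta_i^t\}$, and choose $M\in\mathbb R$ such that $v^t\le v'+M$ on $D$. Put $u=v^t$ on $D$ and $u=v'+M$ outside $D$. Set $v^{t+1}=\bar g^\omega(u)$.

**Lemma 11.** *We have $\bar g(u)\le u$. Hence Algorithm 2 is well defined, and each of its runs is a run of Algorithm 1 for some choice of the half-lines in Step 3.*

*Proof.* Since $u\le v'+M$ and $v'+M$ is a fixed point of $\bar g$, the inequality holds outside $D$.

Let $i\in D$, and let $(P,r)$ be the transition vector and reward of an action of MAX that appears in the definition of $\bar g_i$. By the choice of $\sigma_{t+1}$,
$$(P\eta^t,\ Pv^t+r)\le(\eta_i^t,\ \eta_i^t+v^t_i)$$
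in the lexicographic order. Together with (F1), this gives
$$\eta_i^t=\eta^{t+1}_i=P\eta^{t+1}\le P\eta^t\le\eta_i^t .$$
So equality holds throughout. It follows that $P$ is supported on $D$, and that $Pu+r=Pv^t+r\le\eta_i^{t+1}+u_i$. This proves the inequality on $D$.

By (F2), $v^{t+1}$ is a relative value of $\sigma_{t+1}$. When $D=X$, it is the one prescribed by Algorithm 1. ∎

**Theorem 12.** *Algorithm 2 performs at most*
$$\max_{C_1,\dots,C_p}\ \sum_{j=1}^p(N_{C_j}-1)$$
*iterations, where the maximum is over the paths in the acyclic graph of components. The same bound holds for discounted policy iteration, for every discount factor in $(0,1)$.*

*Proof.* Let $S$ be closed. If $\eta^{t+1}=\eta^t$ on $S$, then $S\subset D$, and the restriction of $v^{t+1}$ to $S$ is the reduction of that of $v^t$ in the subgame $S$. So the restriction of the run to $S$ is a run of Algorithm 1 on this subgame, up to the first time $T(S)$ at which the improvement changes nothing in $S$. From then on, $\sigma_t$ and $w^t$ are constant on $S$, because the reduction leaves a fixed point unchanged. In particular, $T(S\cup S')=\max(T(S),T(S'))$ for closed sets $S,S'$.

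Let $C$ be a component, and let $S$ be the set of states accessible from $C$, including $C$. The set $S\setminus C$ is closed. For $T(S\setminus C)\le t\le T(S)$, the strategies $\sigma_t$ agree on $S\setminus C$, and they are pairwise distinct on $S$ by (F3). Hence
$$T(S)\le T(S\setminus C)+N_C-1,$$
with $T(\emptyset)=0$. Induction on the graph of components gives the bound.

Discounted policy iteration also restricts to closed subgames, and it never repeats a strategy, so the same argument applies. ∎

On the game $\Gamma_{k,n}$, Algorithm 2 and discounted policy iteration therefore stop after at most $(4k+1)n+25$ iterations, against at least $k^n$ for Algorithm 1 with the Howard–Denardo–Fox solver. The price of Algorithm 2 is one reduction at every iteration, instead of one at every degenerate iteration.
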